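# Independence Testing for Temporal Data over Many Lags: The Exact Range of Block Permutation and a Test Valid Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence between two time series may appear at any of a large number of lags. Shen et al. (2024) test for it by summing a dependence measure over the lags $0,\dots,L$ and permuting blocks of length $b$. They state that this test is asymptotically valid whenever $L=o(n)$. This paper determines when that is true for distance covariance and the Hilbert–Schmidt independence criterion. For polynomially $\beta$-mixing series, with blocks of growing length and number, the test is valid under lagwise independence if and only if $L\to\infty$ and $L=o(b^2)$. Outside this range its Type 1 error can approach one. We then give a modified block permutation test that has asymptotic size exactly $\alpha$ for every $L=o(n)$, bounded or not. It remains valid in finite samples for i.i.d. data, and it detects total dependence of any order larger than $\sqrt{L+1}/n$. The main tool is a central limit theorem that holds under arbitrary permutations of one series.

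## 1 Introduction

Brain recordings, financial returns and many other data sets consist of series observed side by side. One series may respond to another after an unknown delay, so a test of independence has to examine a range of lags. A longer record invites a longer range.

For i.i.d. data, distance covariance (Székely et al., 2007) and the Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2005) give exact and consistent permutation tests. For temporal data, two null hypotheses must be distinguished. The first says that the entire processes are independent. Under it, one can use time shifts (Chwialkowski and Gretton, 2014; Harris, 2020; Yao and Zhou, 2026), a block bootstrap (Betken et al., 2021), or portmanteau statistics with many lags (Hong, 1996; Horváth and Rice, 2015; Chu, 2023).

The second hypothesis is lagwise: it says only that $X_t$ and $Y_{t-l}$ are independent for each $l=0,\dots,L$. Validity under this larger null is needed if a rejection is to be read as dependence at one of those lags. The wild bootstrap (Chwialkowski et al., 2014; Diz-Castro et al., 2026) and self-normalization (Ghoshal and Shao, 2026) handle hypotheses of this kind at a fixed set of lags. Studentized permutation tests do so for finitely many correlations (DiCiccio and Romano, 2017; Romano and Tirlea, 2022, 2024). Andriollo (2026) allows feedback between the series in a portmanteau test for conditional means.

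Shen et al. (2024) pose the lagwise hypothesis. Their main results, Theorems 3 and 4, assert validity and consistency of a block permutation test for $L=o(n)$, assuming that dependence essentially vanishes beyond some lag. Their argument, however, holds $L$ fixed and uses independence of the entire processes. We know of no distance or kernel test that has been proved to have asymptotically exact size under the lagwise null throughout $L=o(n)$.

In this paper we find the exact range of validity of that test, and we construct a test that works for all $L=o(n)$. The original test fails with too few lags and also with too many, even for processes that meet the assumptions of Shen et al. In between, it is valid under polynomial mixing, and the number of blocks may stay fixed. The new test removes both restrictions on $L$. We also obtain the limiting local power of both tests.

Several ingredients are borrowed. Deleting near-diagonal terms of a quadratic statistic follows Wang and Shao (2020), and blockwise sign changes follow Shao (2011a). Using a resampling p-value as a statistic is the prepivoting of Beran (1988), applied to permutation tests by Chung and Romano (2016). Shao (2011b) showed that many lags make a white noise test robust to higher-order dependence. Our main technical step is a counting bound for cumulants that is uniform over permutations. It uses Shearer's entropy inequality (Chung et al., 1986) in the manner of Friedgut and Kahn (1998).

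## 2 Method

### 2.1 Hypothesis for Testing Temporal Dependence

We observe $(X_t,Y_t)$, $t=1,\dots,n$, from a strictly stationary process in $\mathbb R^p\times\mathbb R^q$. The hypotheses are

$$H_0:\ X_t\text{ and }Y_{t-l}\text{ are independent for each }l\in\{0,\dots,L\},\qquad H_A:\ H_0\text{ fails}.$$

The null permits dependence at negative lags, and dependence among three or more variables. We write $\Lambda=L+1$.

### 2.2 Main Algorithm

**Input:** The data, kernels $k_X,k_Y$, the lag limit $L$, the block length $b$, and the number of replicates $R$.

**Step 1:** Compute the doubly centered $n\times n$ Gram matrices $\hat k_X,\hat k_Y$ and the scale $\hat v=n^{-2}\operatorname{tr}\hat k_X\operatorname{tr}\hat k_Y$. Cut $\{1,\dots,n\}$ into consecutive *cells* $I_1,\dots,I_D$ of length $G=\lceil\sqrt n\rceil$, the last possibly shorter.

**Step 2:** For a permutation $\pi$ of $\{1,\dots,n\}$ and signs $\xi\in\{-1,1\}^D$, define

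$$U(\pi,\xi)=\frac1n\sum_{|i-j|\ge2}\xi_i\xi_j\sum_{s\in I_i,\,t\in I_j}\hat k_X(s,t)\sum_{l=0}^{\min(L,s-1,t-1)}\hat k_Y\big(\pi(s-l),\pi(t-l)\big).$$

**Step 3:** Let $\pi_0$ be the identity, and draw uniform block permutations $\pi_1,\dots,\pi_R$ (Section 2.4). For each $r$, put $\xi^{r0}=\mathbf 1$, and draw uniform sign vectors $\xi^{r1},\dots,\xi^{rR}$ and standard normals $\zeta_{r0},\dots,\zeta_{rR}$. All draws are independent. Compute

$$U_{rj}=U(\pi_r,\xi^{rj})+n^{-1/3}\hat v\,\zeta_{rj},\qquad q_r=\frac{\#\{0\le j\le R:U_{rj}\ge U_{r0}\}}{R+1}.$$

**Step 4:** Compute $p_U=\#\{0\le r\le R:q_r\le q_0\}/(R+1)$.

**Output:** Reject $H_0$ if $p_U\le\alpha$, where $\alpha\in(0,1)$.

Omitting equal and adjacent cells removes a bias that grows with $L$. The sign changes correct the null distribution when $L$ is bounded. The normal perturbation matters asymptotically only when a long-run variance vanishes.

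### 2.3 Choice of Dependence Measure

Let $k_X,k_Y$ be continuous positive semidefinite kernels with feature maps $\varphi,\psi$ into separable Hilbert spaces. Put

$$x_t=\varphi(X_t)-\mathbb E\varphi(X_t),\quad y_t=\psi(Y_t)-\mathbb E\psi(Y_t),\quad C(l)=\mathbb E[x_t\otimes y_{t-l}].$$

The dependence at lag $l$ is $\tau(X,Y_{-l})=\|C(l)\|^2$. Its sample version $\tau_n$ is the same functional of the empirical law of the $n-l$ available pairs.

Gaussian kernels give HSIC. The kernel $|x|+|x'|-|x-x'|$ gives squared distance covariance (Sejdinovic et al., 2013). Dividing by the full-sample distance variances does not change the tests, since these are invariant under permutation.

### 2.4 The Block Permutation Test

After discarding fewer than $b$ observations, we may assume $n=bB$. A block permutation rearranges the $B$ consecutive blocks of length $b$ and keeps the order within each block. The statistic and upper-tail p-value of Shen et al. (2024) are

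$$\mathrm T_n=\sum_{l=0}^L\frac{n-l}{n}\,\tau_n(\vec X,\vec Y_{-l}),\qquad p_T=\frac{\#\{0\le r\le R:\mathrm T_n^{\pi_r}\ge\mathrm T_n\}}{R+1}.$$

Here $\mathrm T_n^\pi$ is computed from $(X_t,Y_{\pi(t)})_{t\le n}$. We call this the *original test*.

### 2.5 Parameter Choice and Computational Complexity

The new test allows any $b\to\infty$ with $b=o(\sqrt n)$, regardless of $L$. The sums over $l$ in Step 2 are running sums along matrix diagonals. Each permutation therefore costs $O(n^2)$, and each sign vector a further $O(D^2)=O(n)$. The total is $O(n^2R+nR^2)$ for every $L$.

## 3 Supporting Theory

We first list the assumptions, then give the limit law of the statistics, and finally treat validity and consistency. The proofs are in Appendix B.

### 3.1 Assumptions

- The process $(X_t,Y_t)_{t\in\mathbb Z}$ is strictly stationary, and neither $X_0$ nor $Y_0$ is constant. The laws of the two individual processes are fixed. Their joint law may depend on $n$ unless stated otherwise.
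- There are constants $\nu,a,c_0>0$ such that $\mathbb E\,k_X(X_0,X_0)^{\nu/2}$ and $\mathbb E\,k_Y(Y_0,Y_0)^{\nu/2}$ are finite, and
$$\beta(h)\le c_0(1+h)^{-a},\qquad \frac1\nu+\frac1{a+1}<\frac14. \tag{1}$$
Here $\beta(h)$ is the total variation distance between the joint law of $\big((X_t,Y_t)_{t\le0},(X_t,Y_t)_{t\ge h}\big)$ and the product of its two marginals.
- The parameters satisfy $L=o(n)$, $b\to\infty$, $B\ge2$ and $R\to\infty$.
- For laws with the above moments, $\tau$ vanishes only under independence.

For bounded kernels, (1) asks only that $a>3$. For distance covariance under geometric mixing, it asks for $2+\delta$ moments of the data. The last assumption holds for both kernels in Section 2.3, and it forces $\varphi$ and $\psi$ to be injective.

The dependence assumption of Shen et al. constrains only pairs of observations. Section 4 shows that no test is both valid and consistent under that assumption alone. Some joint condition such as (1) is therefore necessary.

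### 3.2 Convergence of the Sample Statistics

Let $\Gamma_X(h)=\mathbb E[x_0\otimes x_h]$ and $r_X(h)=\mathbb E\langle x_0,x_h\rangle$, and likewise for $Y$. With sums over $\mathbb Z$, define

$$\mu=\sum_h r_X(h)r_Y(h),\qquad \mu_b=\sum_h\Big(1-\frac{|h|}b\Big)_+r_X(h)r_Y(h),$$

$$\kappa=\sum_h|h|\,r_X(h)r_Y(h),\qquad \sigma^2=2\sum_d\Big\|\sum_h\Gamma_X(h)\otimes\Gamma_Y(h-d)\Big\|^2.$$

The total dependence and its rescaled version are

$$\Delta=\sum_{l=0}^L\tau(X,Y_{-l}),\qquad\lambda_n=\frac{n\Delta}{\sqrt\Lambda}.$$

**Theorem 1.** *We have $0<\sigma<\infty$. Suppose that $L\to\infty$, $b=O(\sqrt n)$ and $\lambda_n\to\lambda<\infty$. Then, for every fixed $k$,*

$$\Lambda^{-1/2}\big(n\mathrm T_n-\Lambda\mu,\ n\mathrm T_n^{\pi_1}-\Lambda\mu_b,\dots,n\mathrm T_n^{\pi_k}-\Lambda\mu_b\big)\Rightarrow\mathcal N\big((\lambda,0,\dots,0),\sigma^2I\big).$$

The variance depends only on the individual processes, so permutation reproduces it even when the processes are dependent. The centers differ, however, by $(\kappa+o(1))\Lambda/b$. When $\kappa\neq0$, this difference is negligible against $\sqrt\Lambda$ exactly when $L=o(b^2)$.

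### 3.3 Validity and Consistency for Testing Temporal Independence

Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2 (Exact Range of the Original Test).**

*(a) If $L\to\infty$ and $L=o(b^2)$, then $\limsup \mathbb P(p_T\le\alpha)\le\alpha$ under $H_0$. The number of blocks need not diverge.*

*(b) Suppose that $L\to\infty$, $b=O(\sqrt n)$, $\lambda_n\to\lambda<\infty$ and $\sqrt L/b\to\theta\in[0,\infty]$, with $(\kappa,\theta)\ne(0,\infty)$. Then*
$$\mathbb P(p_T\le\alpha)\to\Phi\Big(\frac{\lambda+\kappa\theta}{\sigma}-z_\alpha\Big).$$

*(c) Suppose that $B\to\infty$ and that one of the two conditions in (a) fails. Then $\limsup\mathbb P(p_T\le\alpha)>\alpha$ for some fixed, binary, finitely dependent process in which $X_s$ and $Y_t$ are independent for all $s,t$.*

The new test needs neither condition.

**Theorem 3 (Validity for All Lag Ranges).**

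*(a) If $\vec Y$ is independent of $\vec X$ and its blocks are exchangeable, then $\mathbb P(p_U\le\alpha)\le\alpha$ for all $n,L,b,R$. This requires none of the assumptions of Section 3.1.*

*(b) Let $b=o(\sqrt n)$. For every sequence $L=o(n)$ and every fixed joint law satisfying $H_0$,*
$$\mathbb P(p_U\le\alpha)\to\alpha.$$
*When $L\to\infty$, the joint law may also depend on $n$.*

**Theorem 4 (Testing Consistency and Local Power).**

*(a) If $b=o(\sqrt n)$ and $\lambda_n\to\infty$, then $\mathbb P(p_U\le\alpha)\to1$.*

*(b) If $b=o(\sqrt n)$, $L\to\infty$ and $\lambda_n\to\lambda<\infty$, then $\mathbb P(p_U\le\alpha)\to\Phi(\lambda/\sigma-z_\alpha)$.*

*(c) If $B\to\infty$ and $\liminf\Delta>0$, then $\mathbb P(p_T\le\alpha)\to1$.*

Part (a) covers every fixed alternative. By Theorem 1, the limit in (b) is the power of the test that uses $\mathrm T_n$ with the true $\mu$ and $\sigma$. The modification thus costs no local power when $L\to\infty$.

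## 4 Examples

The following processes are binary and can be analyzed exactly. Each satisfies the assumptions of Shen et al. (2024) once $L\ge2$. Let $\epsilon_t$ be i.i.d. standard normal, and put

$$\eta_t=\operatorname{sign}(\epsilon_t+\dots+\epsilon_{t-k+1}),\qquad\text{so that}\qquad\mathbb E\eta_0\eta_h=\tfrac2\pi\arcsin\big((1-|h|/k)_+\big).$$

For symmetric $\pm1$ data, $x_t=X_te$ and $y_t=Y_te'$ for fixed nonzero vectors $e,e'$. Rescaling the kernels, we take these to be unit vectors.

**Few Lags.** Let $X_t$ be i.i.d. uniform signs independent of $\eta$, and put $Y_t=\eta_tX_t$. Each series is i.i.d., and $X_s$ is independent of $Y_t$ for all $s,t$. For constant $L$ and $B\to\infty$, the Type 1 error of the original test tends to

$$\mathbb P\big(v\chi_1^2+\chi_L^2>\chi^2_{L+1,1-\alpha}\big),\qquad v=\sum_h\mathbb E\eta_0\eta_h\ge\frac{2k}\pi, \tag{2}$$

where the two chi-squared variables are independent. This limit approaches one as $k$ grows.

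**Many Lags.** Let $X$ and $Y$ be independent copies of $\eta$ with $k=2$. The autocorrelation is $1/3$ at lag one and zero beyond, so $\kappa=2/9$ and $\sigma^2=390/81$. By Theorem 2(b), the Type 1 error tends to $\Phi(2\theta/\sqrt{390}-z_\alpha)$. With $b\asymp n^{1/4}$ and $L\asymp n^{3/4}$, the original test rejects with probability tending to one, although the series are fully independent.

In both examples, the new test has limiting size $\alpha$ by Theorem 3.

**No Joint Condition.** Let $X_t$ be i.i.d. uniform signs, and let $Y_t=\eta_0X_t$ with a single independent sign $\eta_0$. This law satisfies $H_0$, but it is not mixing. It is the equal mixture of the alternatives $Y=X$ and $Y=-X$. Any test consistent against those two alternatives therefore rejects this null with probability tending to one.

## 5 Conclusion

With a growing number of blocks, permuting the summed statistic tests lagwise independence validly exactly when $L\to\infty$ and $L=o(b^2)$. Deleting near-diagonal terms and prepivoting with sign changes extends validity to every $L=o(n)$.

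Some questions remain. The results do not cover multiscale graph correlation or normalizations that vary with the lag. We do not claim that (1) is optimal; at fixed lags, Diz-Castro et al. (2026) and Ghoshal and Shao (2026) work under weaker dependence conditions. The finite-sample behavior of the new test has not been studied numerically.

# APPENDIX

## A Consequences of the Assumptions

The symbol $\mathbb E$ refers to the data, with permutations and signs held fixed. The symbol $\mathbb E^*$ refers to the permutations and signs, and $O_p,o_p$ refer to all randomness. Constants in $\lesssim$ do not depend on $n$, on time indices or on permutations. By passing to subsequences, we may assume that each of $L$ and $B$ is either constant or divergent.

Put $a_2=a(1-2/\nu)$, $a_4=a(1-4/\nu)$ and $\rho(h)=(1+|h|)^{-a_2}$. Condition (1) gives

$$\nu>4,\qquad a>3,\qquad a_4>\frac{4a}{a+1}>3,\qquad a_2=\frac{a+a_4}2>\frac{a+3}2.$$

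Choose $1/(a+1)<\gamma<\gamma'<1/4-1/\nu$, and set $K=n^{1/\nu}$, $g=\lceil n^\gamma\rceil$ and $m=\lceil n^{\gamma'}\rceil$. Then

$$Km=o(n^{1/4}),\qquad \frac gm\to0,\qquad \frac nm\beta(g)\to0,\qquad\sum_{|h|\ge g}\rho(h)=o(n^{-1/2}). \tag{3}$$

**Truncation.** Replace $\varphi$ by $\varphi\mathbf 1\{\|\varphi\|\le K\}$, and likewise $\psi$. Since the $\nu$-th moments are finite, with probability tending to one no statistic changes. From now on $x,y,C,\Gamma,r,\Delta$ refer to the truncated and then centered features, unless stated otherwise.

**Cumulants.** Let $\|\cdot\|_\wedge$ be the projective tensor norm, which dominates the Hilbert and trace norms. A multilinear form of norm one, applied to a product of tensors with the factors in any order, is bounded by the product of their projective norms.

**Lemma 1.** *The joint cumulant tensor of $k$ variables among the $x_t,y_t$, whose times have diameter $\delta$, satisfies*
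$$\|\mathrm{cum}\|_\wedge\lesssim\rho(\delta)\quad(k=2),\qquad\|\mathrm{cum}\|_\wedge\lesssim K^{(k-4)_+}(1+\delta)^{-a_4}\quad(k\ge3).$$
*For $k\le4$ this also holds without truncation.*

*Proof.* The cumulant is the integral of the tensor product of the variables against the signed measure
$$\vartheta=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{A\in\mathcal P}\mathrm{Law}(\text{variables in }A),$$
where $\mathcal P$ runs over partitions. If $\delta\ge1$, the times have a gap of length at least $\delta/(k-1)$. The measure $\vartheta$ would vanish if the two sides of this gap were independent. Hence $|\vartheta|$ has mass $\lesssim(1+\delta)^{-a}$, which is also true for $\delta=0$.

Each marginal of $|\vartheta|$ is at most a constant times the law of the corresponding variable. Bound $(k-4)_+$ of the norms by $2K$, and apply Hölder's inequality with exponent $\nu$ to each remaining norm. ∎

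The *offsets* of a list of times are their differences from the first time. There are $O((1+\delta)^{k-2})$ offset vectors of diameter $\delta$. Cumulants of order at most four are therefore summable over offsets. For $k\ge5$, the sum over offsets of diameter at most $m$ is $\lesssim(Km)^{k-4}$.

Put $z(s,u)=x_s\otimes y_u-C(s-u)$. Expanding fourth moments in cumulants gives

$$\mathbb E\Big\|\sum_{t\in I}\pm x_t\Big\|^4+\mathbb E\Big\|\sum_{t\in I}\pm y_t\Big\|^4\lesssim|I|^2 \tag{4}$$

for every finite set $I$ and every choice of signs. It also gives $\sup_{s,u}\sum_{s',u'}\|\mathbb E\,z(s,u)\otimes z(s',u')\|_\wedge\lesssim1$. Consequently, for scalars $c_{su}$ and tensors $A_{su}$,

$$\mathbb E\Big\|\sum c_{su}z(s,u)\Big\|^2\lesssim\sum c_{su}^2,\qquad\mathbb E\Big(\sum\langle A_{su},z(s,u)\rangle\Big)^2\lesssim\sum\|A_{su}\|^2. \tag{5}$$

**Effect of truncation on the parameters.** By Hölder's inequality, truncation changes each covariance tensor by $O(\varepsilon)$, where $\varepsilon=K^{2-\nu}=o(n^{-1/2})$. Thus $\mu$ and $\mu_b$ change by $o(n^{-1/2})$, and $\sigma^2$ changes by $o(1)$. Moreover,
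$$n\sum_l\min(\varepsilon,\rho(l))^2\lesssim n\varepsilon^{2-1/a_2}=n^{(1-a_4)/a}\to0,$$
so $\sqrt{n\Delta}$ changes by $o(1)$. None of these changes affects the theorems. Under $H_0$, the truncated features satisfy $n\Delta\to0$.

**Blocking.** For $j=1,\dots,5$, let $J_j$ be the set of times $t\le n$ with $(t\bmod m)\in[(j-1)g,jg)$. For large $n$ these sets are disjoint, and each has $o(n)$ elements. The complement of $J_j$ consists of *segments* of length at most $m$, at distance greater than $g$ from one another.

Let $\mathbb P_j$ be the law under which these segments are independent and keep their individual laws. Separating one segment at a time, as in Yu (1994), bounds its total variation distance from their true joint law by $(n/m+1)\beta(g)\to0$. Under $\mathbb P_j$, a cumulant is unchanged if its times lie in one segment, and is zero otherwise.

**Positivity.** For the untruncated features, choose $e,e'$ such that $\langle e,x_t\rangle$ and $\langle e',y_t\rangle$ are nonzero processes. Let $\gamma_1,\gamma_2$ be their autocovariances. Mixing makes the remote past trivial, so both processes are purely nondeterministic. Such processes have spectral densities that are positive almost everywhere (Doob, 1953, Chapter XII). Parseval's identity gives

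$$\sum_h\gamma_1(h)\gamma_2(h)>0. \tag{6}$$

Hence the term $d=0$ of $\sigma^2$ is positive. Lemma 1 gives $\sigma<\infty$.

**Ranks.** Suppose that $A_1,\dots,A_R$ are exchangeable, and that $(A_1,A_2)$ converges in law to an independent pair with continuous distribution function $F$. Computing means and variances shows that the empirical distribution function converges to $F$ in probability (Hoeffding, 1952). The convergence is uniform because $F$ is continuous. For any random variable $A_0$ it follows that

$$\frac{\#\{0\le j\le R:A_j\ge A_0\}}{R+1}=1-F(A_0)+o_p(1). \tag{7}$$

## B Theorem Proofs

### B.1 A Counting Bound

A *row* is a quadruple $(s,t,u,v)\in\{1,\dots,n\}^4$ with $s-u=t-v=l\in[0,L]$. There are $(1+o(1))n^2\Lambda$ rows. Given a permutation $\pi$, the four *slots* of the row carry the *times* $s,t,\pi u,\pi v$ and the variables $x_s,x_t,y_{\pi u},y_{\pi v}$. The slot pairs $\{s,u\}$ and $\{t,v\}$ are its *couples*.

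Take $r\ge2$ rows, each with its own fixed permutation. Partition their $4r$ slots into classes of size at least two.

- The partition is *connected* if no nonempty proper subset of the rows is a union of classes.
- A class is *internal* if it lies in one row, and *external* otherwise.
- A class is *large* if it has at least five slots.
- A *matching* is a partition of two rows into four external pairs.

**Lemma 2.** *Fix a connected partition and the offsets of the times in each class. Let $\mathcal C$ be the set of $r$-tuples of rows having these offsets.*

*(a) If $i_1$ classes are couples and $i_2$ other classes are internal, then*
$$|\mathcal C|\le(n^2\Lambda)^{r/2}\,n^{i_1/2}\,(\Lambda/n)^{i_2/2}\prod_{A\text{ large}}n^{-(|A|-4)/4}.$$

*(b) If no class is internal or large, and the partition is not a matching, then $|\mathcal C|\le(n^2\Lambda)^{r/2}\Lambda^{-1/2}$.*

*Proof.* Assume $\mathcal C$ is nonempty, and draw $(W_1,\dots,W_r)$ uniformly from it. Write $H$ for entropy, $\mathsf n=\log n$ and $\ell=\log\Lambda\le\mathsf n$. Any one slot determines its whole class.

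Let $O_i$ record the external classes that meet row $i$, and let $Z$ record any chosen collection of external classes. Each external class appears in at least two of the $O_i$. Shearer's inequality therefore gives $H(O_1,\dots,O_r\mid Z)\le\frac12\sum_iH(O_i\mid Z)$. By the chain rule,

$$\log|\mathcal C|\le H(Z)+\frac12\sum_ih_i,\qquad h_i=H(W_i\mid Z)+H(W_i\mid O_i,Z). \tag{8}$$

Given $0,1,2$, or at least $3$ of its slots, a row has at most $n^2\Lambda$, $n\Lambda$, $n$, or $1$ possible values, respectively.

(a) Let $Z$ record the large classes, and let $j_i$ be the number of slots of row $i$ in them. By connectedness, each row has an external slot and at most one internal class. There are three cases.

- *No internal class.* The second term of $h_i$ vanishes. The counts above give $h_i\le2\mathsf n+\ell-j_i\mathsf n/2$.
- *The internal class is a couple.* Then $j_i\le2$. The row has at most $n^2$ values, and at most $n$ given any external slot. So $h_i\le3\mathsf n-j_i\mathsf n/2$, which exceeds the first bound by at most $\mathsf n$.
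- *The internal class meets both couples.* Again $j_i\le2$. Any one slot, together with $l$, determines the row. The row thus has at most $n\Lambda$ values, and at most $\Lambda$ given any slot. So $h_i\le\mathsf n+2\ell-j_i\mathsf n/2$, which is the first bound minus $(\mathsf n-\ell)$.

Each large class contributes at most $\mathsf n$ to $H(Z)$, and $\sum_ij_i=\sum_{A\text{ large}}|A|$. Substitution in (8) proves (a).

(b) Now $h_i=H(W_i\mid Z)$. Knowing one slot lowers the bound $2\mathsf n+\ell$ by $\mathsf n$. Two slots lower it by $\mathsf n+\ell$, and three or four by $2\mathsf n+\ell$.

Suppose that some class has at least three slots, and let $Z$ record it. This class either meets three rows, or meets two rows and has two slots in one of them. The total saving is at least $2\mathsf n+\ell$, while $H(Z)\le\mathsf n$.

Otherwise all classes are pairs, and $r\ge3$. By connectedness, some row is linked to at least two others. Let $Z$ record that row, so that $H(Z)\le2\mathsf n+\ell$. The row itself saves $2\mathsf n+\ell$. Its four links are divided among other rows as $(1,3)$, $(2,2)$, $(1,1,2)$ or $(1,1,1,1)$. In each case those rows save at least $2\mathsf n+2\ell$.

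In both situations, (8) gives $\log|\mathcal C|\le\frac r2(2\mathsf n+\ell)-\ell/2$. ∎

### B.2 Quadratic Forms under Arbitrary Permutations

For a permutation $\pi$ and a weight $w$ on rows, define

$$Q(\pi,w)=\frac1n\sum_{\text{rows}}w(s,t,u,v)\,\langle z(s,\pi u),z(t,\pi v)\rangle,\qquad\bar Q=\frac{Q-\mathbb EQ}{\sqrt\Lambda}.$$

The product over rows of $\langle x_s,x_t\rangle\langle y_{\pi u},y_{\pi v}\rangle$ is a multilinear form of norm one. The *value* of a partition is this form applied to the tensor product of the cumulants of its classes. For two pairs $(\pi,w)$ and $(\pi',w')$, put

$$V=\frac1{n^2\Lambda}\sum_{\text{pairs of rows}}ww'\sum_{\text{matchings}}\text{value}.$$

**Lemma 3.** *Take any sequences of permutations and uniformly bounded weights.*

*(a) $\bar Q=O_p(1)$. If $w$ is supported on $o(n^2\Lambda)$ rows, then $\bar Q=o_p(1)$.*

*(b) Suppose that $L\to\infty$, and that the matrix $V$ of finitely many pairs $(\pi_i,w_i)$ converges. Then $(\bar Q(\pi_i,w_i))_i$ is asymptotically centered normal, with the limit of $V$ as covariance matrix.*

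*Proof.* First suppose that the weights are supported on rows whose times avoid $J_j$, and work under $\mathbb P_j$. Consider the joint cumulant of $r\ge2$ variables $Q/\sqrt\Lambda$. By the formula of Leonov and Shiryaev (1959), it is $(n^2\Lambda)^{-r/2}$ times the weighted sum of the values of all connected partitions, over all $r$-tuples of rows. Singleton classes contribute zero.

The centering in $z$ has one effect on this formula: a class that is a couple has its cumulant reduced by $C(s-\pi u)$. The reduced cumulant vanishes unless the two times lie in different segments, in which case they are more than $g$ apart.

Summing norms over offsets therefore gives a factor $o(n^{-1/2})$ for a couple, by (3). It gives $O((Km)^{|A|-4})$ for a large class $A$, and $O(1)$ for every other class. By Lemma 2(a), (3) and $\Lambda=o(n)$, every partition with an internal or large class contributes $o(1)$. By Lemma 2(b), every other partition that is not a matching contributes $O(\Lambda^{-1/2})$.

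Hence, if $L\to\infty$, all cumulants of order at least three tend to zero, and only matchings contribute to the covariances. When $r=2$ and no class is internal, the first row and the offsets determine the second row. So for any $L$,

$$\operatorname{Var}_j(Q)/\Lambda\lesssim\frac{|\operatorname{supp}w|}{n^2\Lambda}+o(1). \tag{9}$$

Next we compare $\mathbb E_jQ$ with $\mathbb EQ$. A single row has four partitions without singletons:
$$\{s,t,u,v\},\qquad\{s,t\}\{u,v\},\qquad\{s,v\}\{t,u\},\qquad\{s,u\}\{t,v\}.$$
For fixed offsets they admit at most $n$, $n\Lambda$, $n\Lambda$ and $n^2$ rows, respectively. Their values under the two laws differ only if some class has diameter greater than $g$. For the last partition, both classes must have such a diameter. By (3),

$$|\mathbb E_jQ-\mathbb EQ|\le o(1)+\Lambda\,o(n^{-1/2})+n\,o(n^{-1})=o(\sqrt\Lambda). \tag{10}$$

Now take general weights. A row has four times, so it avoids at least one of $J_1,\dots,J_5$. Assign it to the first set it avoids, and write $Q=Q_1+\dots+Q_5$ accordingly. Apply (9) and (10) to $Q_j$, and transfer from $\mathbb P_j$ to $\mathbb P$ in total variation. This proves (a).

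For $j\ge2$, the rows of $Q_j$ meet $J_1$, so they number $o(n^2\Lambda)$. Thus only $Q_1$ matters in (b). For a matching with fixed offsets, its contribution to the covariance under $\mathbb P_1$ differs from its contribution to $V$ in only $o(n^2\Lambda)$ terms. The values are dominated by $\prod_{i=1}^4\rho(h_i)$, which is summable over the offsets $h_i$. The covariances therefore equal $V+o(1)$. The method of moments under $\mathbb P_1$, followed by the transfer to $\mathbb P$, proves (b). ∎

The sequences in Lemma 3 are arbitrary. So the lemma applies conditionally to random permutations and weights that are independent of the data. In (b), convergence of $V$ in probability then suffices, by a subsequence argument.

### B.3 Joint Limits under Resampling

Write $\xi(s)$ for the sign of the cell containing $s$. Define

$$S(\pi,\xi)=\Big(n^{-1/2}\sum_{s=l+1}^n\xi(s)\,z\big(s,\pi(s-l)\big)\Big)_{l=0}^L,\qquad N(\pi,\xi)=\frac{\|S\|^2-\mathbb E\|S\|^2}{\sqrt\Lambda}.$$

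Thus $N(\pi,\xi)=\bar Q(\pi,w)$ for $w=\xi(s)\xi(t)$.

For constant $L$ and a fixed joint law, let $\Sigma$ be the long-run covariance operator of the untruncated process $Z_t=(x_t\otimes y_{t-l})_{l=0}^L$. Let $\Sigma^\circ$ be the same operator when the two processes are made independent. By (6), $\Sigma^\circ\ne0$.

**Lemma 4.** *In (a) and (c), take finitely many of the pairs $(\pi_r,\xi^{rj})$ from Step 3.*

*(a) If $L,B\to\infty$, the variables $N$ converge jointly to independent $\mathcal N(0,\sigma^2)$ variables.*

*(b) Let $L\to\infty$ with $B$ constant. The vector $(N(\pi,\mathbf 1))_\pi$, indexed by all block permutations, is asymptotically centered normal with covariances $\sigma^2f(\pi,\pi')^2$. Here $f$ is the fraction of blocks on which $\pi$ and $\pi'$ agree.*

*(c) Let $L$ be constant and $B\to\infty$. If $r=0$ occurs, let the joint law be fixed. The variables $S$ converge jointly to independent centered Gaussian elements, with covariance $\Sigma$ for $r=0$ and $\Sigma^\circ$ for $r\ge1$. Moreover, $\mathbb E\|S\|^2$ converges in probability to the corresponding trace.*

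*Proof.* (a) We show that $V\to\sigma^2I$ in probability. By dominated convergence, we may fix the matching and its offsets. The first row then determines at most one candidate $(s',t',u',v')$ for the second. We must find how often the candidate is a row. Here "almost all" means all but $o(n^2\Lambda)$ rows.

*Different values of $r$.* We may assume that $\pi'$ is uniform and independent of $\pi$. Given $\pi$ and the first row, both $s'$ and $\pi'u'$ are determined. So $u'$ is uniform on $B$ points with spacing $b$. The probability that $0\le s'-u'\le L$ is at most $(L/b+1)/B\to0$.

*The same $r\ge1$, with an $x$-slot matched to a $y$-slot.* Then some $y$-slot of the second row, say $u'$, is matched to an $x$-slot. So $\pi u'$ is a fixed time. The index $s'$ depends on the image of at most one block under $\pi$; reveal that image. With probability $1/B$ it contains the fixed time. Otherwise $u'$ is uniform on the remaining $B-1$ points. The probability of obtaining a row again tends to zero.

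*All remaining cases.* Here $\pi=\pi'$, and either $\pi$ is the identity or $y$-slots are matched to $y$-slots. Since $b\to\infty$, for almost all rows the matched indices differ by exactly the offsets. For almost all rows, $|s-t|/L$ and $l$ also exceed any fixed bound. The first of these bounds forces couples to be matched to couples. The second forbids reversing a couple, which would produce the lag $-l+O(1)$.

Two matchings remain, and they are exchanged by swapping the couples of the second row. In the first,
$$(s',t',u',v')=(s+h_1,t+h_2,u+h_3,v+h_4),$$
and the value is $\langle\Gamma_X(h_1),\Gamma_X(h_2)\rangle\langle\Gamma_Y(h_3),\Gamma_Y(h_4)\rangle$. For almost all rows, the candidate is a row if and only if $h_1-h_3=h_2-h_4$. Summing over such offsets and over both matchings gives $\sigma^2+o(1)$.

It remains to account for the signs. For almost all rows, $s'$ lies in the cell of $s$, and $t'$ in the cell of $t$. The average of $ww'$ is therefore
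$$\frac1\Lambda\sum_{l=0}^L\Big(\frac1n\sum_{s>l}\xi(s)\xi'(s)\Big)^2+o(1).$$
This tends to one for equal $j$. For different $j$ it tends to zero in probability, since $D\to\infty$. Lemma 3(b) completes the proof.

(b) Now $L=o(b)$, and block permutations preserve residues modulo $b$. For almost all rows, each of $s$, $t$ and $s-t$ is farther from $b\mathbb Z$ than any fixed multiple of $L$. The argument about couples in (a), read modulo $b$, leaves the same two matchings. For almost all rows, the candidate is a row if and only if $h_1-h_3=h_2-h_4$ and $\pi,\pi'$ agree on the blocks of $u$ and $v$. Thus $V\to\sigma^2f^2$.

(c) A cross-covariance between coordinates of two of the $S$ has the form
$$\frac1n\sum_{s,s'}\xi(s)\xi'(s')\,\mathbb E\,z(s,\pi u)\otimes z(s',\pi'u'),\qquad u=s-l,\quad u'=s'-l'.$$
Three partitions contribute: $\{s,s'\}\{u,u'\}$, $\{s,u'\}\{u,s'\}$, and the single class. For fixed offsets, $s$ determines $s'$. Dominated convergence therefore applies in the projective norm.

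For different values of $r$, take $\pi'$ uniform and independent of $\pi$. Each partition prescribes $\pi'u'$, an event of probability at most $1/B$.

For equal $r\ge1$, the single class prescribes $\pi u$, which has probability at most $1/B$. The second partition has probability at most $1/B+1/(B-1)$, by revealing one block as in (a). In the first partition, $\pi u'-\pi u=u'-u$ for all but $O(n/b)$ values of $s$. This yields $\Sigma^\circ$.

For $r=0$, the three partitions yield $\Sigma$. In both of the last two cases, the signs contribute a factor tending to one for equal $j$ and to zero otherwise. The joint covariance operator thus converges in trace norm, in probability. This gives tightness and the claim about traces.

It remains to prove asymptotic normality of a fixed linear functional of the $S$, conditionally on the resampling. Delete the $o(n)$ terms with a time in $J_1$. By (5), the error is $o(1)$ in mean square. Under $\mathbb P_1$, the remaining sum has mean $O(\sqrt n\rho(g))=o(1)$. Its variance differs by $o(1)$ from that under $\mathbb P$, since only offsets of diameter greater than $g$ are affected.

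Janson (1988, Theorem 2) considers a sum of $k$ terms bounded by $A$, with standard deviation $\varsigma$ and a dependency graph of maximal degree at most $d\ge1$. He proves that the standardized sum is asymptotically normal if $(k/d)^{1/i}dA/\varsigma\to0$ for some integer $i$. Here $k=O(n)$, $A=O(K^2/\sqrt n)$ and $d=O(m)$. So $dA$ decays as a power of $n$, and the condition holds when the limiting variance is positive. When that variance is zero, the sum tends to zero in probability. ∎

### B.4 Expansion of the Test Statistics

Let $\pi$ be the identity or a uniform block permutation. Define

$$M_l=n^{-1/2}\sum_{s>l}C\big(s-\pi(s-l)\big),\qquad\mathfrak m_l=n^{-1/2}\sum_{s>l}\big\|C\big(s-\pi(s-l)\big)\big\|.$$

Put $M=(M_l)_{l=0}^L$ and $\mathfrak m^2=\sum_l\mathfrak m_l^2$. Let $\mu_*=\mu$ for the identity, and $\mu_*=\mu_b$ for uniform $\pi$.

**Lemma 5.**

*(a) For the identity, $\|M\|^2=\mathfrak m^2=(1+o(1))n\Delta$. For uniform $\pi$, $\|M\|^2\le\mathfrak m^2=O_p((L+b)/B)$.*

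*(b) We have*
$$n\mathrm T_n^\pi=\Lambda\mu_*+\sqrt\Lambda\,N(\pi,\mathbf 1)+(1+o(1))\|M\|^2+O_p(1+\|M\|)+o_p(\sqrt\Lambda).$$

*(c) If $B\to\infty$, then*
$$U(\pi,\xi)=\sqrt\Lambda\,N(\pi,\xi)+\mathfrak d+O_p(\mathfrak m)+o_p(\sqrt\Lambda),\qquad|\mathfrak d|\le\mathfrak m^2.$$
*For the identity, $\mathfrak d=(1+o(1))n\Delta$ when $\xi=\mathbf 1$, and $\mathfrak d=o_p(1)\,n\Delta$ when $\xi$ is uniform.*

*Proof.* (a) The first claim follows from $L=o(n)$. For the second, let $\omega_j$ count the blocks on which $u-\pi u=jb$. Then $\mathbb E^*\omega_j^2\le2$, and $\mathfrak m_l\lesssim bn^{-1/2}\sum_j\omega_j\rho(l+jb)$. Minkowski's inequality gives
$$\mathbb E^*\mathfrak m^2\lesssim\frac{b^2}n\sum_{l=0}^L\Big(\sum_j\rho(l+jb)\Big)^2\lesssim\frac{b^2}n\Big(\frac Lb+1\Big)=\frac{L+b}B.$$

(b) Let $c_l=n/(n-l)$ and $S=S(\pi,\mathbf 1)$. By the definition of $\tau_n$,

$$n\mathrm T_n^\pi=\sum_lc_l\|S_l+M_l-\mathcal E_l\|^2. \tag{11}$$

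Here $\mathcal E_l$ is $n^{-1/2}(n-l)$ times the tensor product of the two sample means at lag $l$. By (4) and (5),
$$\mathbb E\|\mathcal E\|^2\lesssim\Lambda/n,\qquad\mathbb E\|S\|^2\lesssim\Lambda,\qquad\sum_lc_l\langle M_l,S_l\rangle=O_p(\|M\|).$$
Hence
$$n\mathrm T_n^\pi=Q(\pi,c)+(1+o(1))\|M\|^2+O_p(\|M\|)+o_p(\sqrt\Lambda).$$
Since $\max_l|c_l-1|\to0$, Lemma 3(a) gives $\bar Q(\pi,c)=N(\pi,\mathbf 1)+o_p(1)$. It remains to show that $\mathbb EQ(\pi,c)=\Lambda\mu_*+O_p(1)$. Three partitions of a row contribute.

*The single class* contributes $O(1)$, because it admits at most $n$ rows for each offset vector.

*The partition $\{s,v\}\{t,u\}$* imposes $s-\pi v=h$ and $t-\pi u=h'$, and has value $O(\rho(h)\rho(h'))$. For the identity, this forces $2l=h+h'$ and $2(s-t)=h-h'$. There are at most $n$ such rows, so the contribution is $O(1)$.

For uniform $\pi$, it forces $2l\equiv h+h'$ and $v\equiv u+l-h$ modulo $b$. There are at most $2(L/b+1)$ choices of $l$. Given $l$ and $u$, there is at most one choice of $v$ in each block. The constraints then hold with probability at most $1/B$ if $u,v$ share a block, and at most $1/(B(B-1))$ otherwise. The contribution is $O_p((L/b+1)/B)$.

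*The partition $\{s,t\}\{u,v\}$* contributes
$$\sum_{l=0}^L\frac1{n-l}\sum_{u,v\le n-l}r_X(u-v)\,r_Y(\pi u-\pi v).$$
For the identity this is $\Lambda\mu+O(\Lambda/n)$, since $\sum_h|h|\rho(h)<\infty$.

For uniform $\pi$, the number of pairs in a common block with $u-v=h$ is $(n-l)(1-|h|/b)_++O(|h|)$. These pairs give $\Lambda\mu_b+O(\Lambda/n)$. At most $B|h|$ pairs with $u-v=h$ lie in different blocks. For each of them, $\mathbb E^*|r_Y(\pi u-\pi v)|\lesssim1/(B-1)$. These pairs give $O_p(\Lambda/n)$, which proves (b).

(c) For families $F=(F^i)_{i\le D}$ of vectors, put
$$\mathcal B(F,F')=\sum_{|i-j|\ge2}\xi_i\xi_j\langle F^i,F'^j\rangle,\qquad[F]^2=\Big\|\sum_i\xi_iF^i\Big\|^2+3\sum_i\|F^i\|^2.$$
Then $|\mathcal B(F,F')|\le[F][F']$.

Let $S^i$ and $M^i$ be the parts of $S(\pi,\mathbf 1)$ and $M$ with $s\in I_i$. Form $\mathcal E^i$ in the same way from the terms
$$\bar x\otimes y_{\pi(s-l)}+x_s\otimes\bar y-\bar x\otimes\bar y,$$
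where $\bar x,\bar y$ are the full-sample means. Then $U=\mathcal B(F,F)$ for $F=S+M-\mathcal E$. By (4) and (5),
$$[S]=O_p(\sqrt\Lambda),\qquad[\mathcal E]=O_p(\sqrt{\Lambda/n}),\qquad[M]\le2\mathfrak m.$$
So the terms involving $\mathcal E$ are $o_p(\sqrt\Lambda+\mathfrak m)$.

In $\mathcal B(S,M)$, the coefficient of $z(s,\pi(s-l))$ has norm at most $n^{-1/2}\mathfrak m_l$. By (5), this term is $O_p(\mathfrak m)$.

Next, $\mathcal B(S,S)=Q(\pi,w)$, where $w$ equals $\xi(s)\xi(t)$ except on $O(nG\Lambda)$ rows. Lemma 3(a) gives $\bar Q(\pi,w)=N(\pi,\xi)+o_p(1)$. On the support of $w$ we have $|s-t|>G\ge g$. We bound the three contributions to $\mathbb EQ(\pi,w)$ with the counts from (b).

- The single class gives $o(1)$, since its diameter exceeds $G$.
- The partition $\{s,v\}\{t,u\}$ gives $o(1)$ for the identity, since $|h-h'|>2G$. For uniform $\pi$ it gives $O_p((L/b+1)/B)=o_p(1)$.
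- The partition $\{s,t\}\{u,v\}$ gives $O(\Lambda\sum_{|h|>G}\rho(h))=o(\sqrt\Lambda)$.

Finally, $\mathfrak d=\mathcal B(M,M)$ satisfies $|\mathfrak d|\le\mathfrak m^2$. For the identity and $\xi=\mathbf 1$, each lag retains $(1+o(1))n^2$ pairs $(s,t)$, uniformly in $l$. So $\mathfrak d=(1+o(1))n\Delta$. For the identity and uniform signs, $\mathbb E^*\mathfrak d^2\le2(\sum_i\|M^i\|^2)^2\le2(G\Delta)^2$. ∎

### B.5 Proofs of the Theorems

**Proof of Theorem 1.** Appendix A gives $0<\sigma<\infty$. For the identity, $\|M\|^2=(\lambda+o(1))\sqrt\Lambda$. For uniform $\pi$ and $b=O(\sqrt n)$, we have $\|M\|^2=O_p(L/\sqrt n+1)=o_p(\sqrt\Lambda)$. The claim follows from Lemmas 5(b) and 4(a). ∎

**Proof of Theorem 2.** (a) Dominated convergence gives $b(\mu-\mu_b)\to\kappa$. Since $L=o(b^2)$, it follows that $\Lambda(\mu-\mu_b)=o(\sqrt\Lambda)$. Put $A_r=(n\mathrm T_n^{\pi_r}-\Lambda\mu)/\sqrt\Lambda$. Under $H_0$, Lemma 5 gives $A_0=N(\pi_0,\mathbf 1)+o_p(1)$.

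Suppose that $B\to\infty$. Completing the square shows that $(1+o(1))\|M\|^2+O_p(1+\|M\|)\ge-O_p(1)$. Hence, for $r\ge1$,
$$A_r':=\min\{A_r,N(\pi_r,\mathbf 1)\}=N(\pi_r,\mathbf 1)+o_p(1).$$
Replacing $A_r$ by $A_r'$ can only lower $p_T$. By (7) and Lemma 4(a), $p_T\ge1-\Phi(A_0/\sigma)+o_p(1)$. The right side is asymptotically uniform, which proves the claim.

Suppose that $B$ is constant. Each block permutation has probability $1/B!$, so Lemma 5(b) holds for each of them. Also $\mathfrak m^2\lesssim n\Delta+n\Lambda\rho(b/2)^2\to0$. The $B!$ standardized statistics therefore have the joint limit in Lemma 4(b).

This limit has no ties, because $f<1$ for distinct permutations. Its law is invariant under the transitive action of the group on the indices. The rank of the identity, counted from the top, is thus asymptotically uniform on $\{1,\dots,B!\}$. Since $p_T=\text{rank}/B!+o_p(1)$, the claim follows.

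(b) By Theorem 1 and (7),
$$p_T=1-\Phi\Big(\frac{n\mathrm T_n-\Lambda\mu_b}{\sigma\sqrt\Lambda}\Big)+o_p(1).$$
Now use Theorem 1 again, together with $\sqrt\Lambda(\mu-\mu_b)\to\kappa\theta$.

(c) If $L$ does not diverge, pass to a subsequence on which it is constant, and take the first example of Section 4. There $C\equiv0$, so (11) gives $n\mathrm T_n^\pi=\|S(\pi,\mathbf 1)\|^2+o_p(1)$.

We have $X_tY_t=\eta_t$. For $l\ge1$, the variables $X_tY_{t-l}=X_tX_{t-l}\eta_{t-l}$ are orthonormal over $(t,l)$ and are orthogonal to every $\eta_s$. In the direction $e\otimes e'$, therefore, $\Sigma=\operatorname{diag}(v,1,\dots,1)$ and $\Sigma^\circ=I$. Lemma 4(c) and (7) give the limit (2), which exceeds $\alpha$ for large $k$.

If $L\to\infty$ but $L\ne o(b^2)$, pass to a subsequence on which $\sqrt L/b\to\theta\in(0,\infty]$. Then $b=O(\sqrt n)$. Apply (b) to the second example, which has $\lambda=0$ and $\kappa>0$. ∎

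**Proof of Theorem 3.** (a) Block permutations form a group. Under the stated condition, the data sets $(\vec X,\vec Y_{\pi_r})$, $0\le r\le R$, are therefore exchangeable. Each $q_r$ is computed from its data set by the same rule, with independent auxiliary draws. So $q_0,\dots,q_R$ are exchangeable, and $\mathbb P(p_U\le\alpha)\le\alpha$.

(b) By the ergodic theorem, $\hat v$ converges in probability to a positive constant. Since $b=o(\sqrt n)$, we have $B\to\infty$ and $(L+b)/B=o(\sqrt\Lambda)$. Lemma 5 then gives, for $r\ge1$,

$$U_{rj}/\sqrt\Lambda=N(\pi_r,\xi^{rj})+o_p(1). \tag{12}$$

By Lemma 4, these variables are asymptotically i.i.d. Their limit is normal if $L\to\infty$. If $L$ is constant, it is the centered and scaled squared norm of a Gaussian element with covariance $\Sigma^\circ\ne0$. Both laws are continuous.

By (7), $(q_1,q_2)$ converges to a pair of independent uniform variables. A second application of (7), to the variables $-q_r$, gives

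$$p_U=q_0+o_p(1). \tag{13}$$

The derivation of (13) used neither $H_0$ nor a fixed joint law.

Under $H_0$ we have $n\Delta\to0$, so (12) also holds for $r=0$. If $L\to\infty$, or if $L$ is constant and $\Sigma\ne0$, Lemma 4 and (7) show that $q_0$ is asymptotically uniform.

It remains to treat constant $L$ with $\Sigma=0$. Here we use the untruncated features, for which $M=0$ and (4) still holds. Lemma 1 gives $\sum_h|h|\,|\mathbb E\langle Z_0,Z_h\rangle|<\infty$. Since $\operatorname{tr}\Sigma=0$,
$$\mathbb E\Big\|\sum_{t=1}^kZ_t\Big\|^2=-\sum_h\min(|h|,k)\,\mathbb E\langle Z_0,Z_h\rangle=O(1)$$
uniformly in $k$.

In the notation of the proof of Lemma 5(c), it follows that $[S]^2=O_p(D/n)$, both for $\xi=\mathbf 1$ and for uniform signs. Also $[\mathcal E]^2=O_p(1/n)$. Hence $U(\pi_0,\xi^{0j})=O_p(n^{-1/2})$, and
$$n^{1/3}U_{0j}/\hat v=\zeta_{0j}+o_p(1).$$
By (7), $q_0$ is again asymptotically uniform. Equation (13) completes the proof. ∎

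**Proof of Theorem 4.** (a) Here $\sqrt\Lambda=o(n\Delta)$. Lemmas 3(a) and 5 give $U_{00}/(n\Delta)\to1$ and $U_{01}/(n\Delta)\to0$ in probability. The overall mean of $q_0$ is at most $1/(R+1)+\mathbb P(U_{01}\ge U_{00})$, which tends to zero. By (13), $p_U\to0$ in probability.

(b) By Lemmas 4(a) and 5,
$$\Lambda^{-1/2}(U_{00},U_{01},U_{02})\Rightarrow\mathcal N\big((\lambda,0,0),\sigma^2I\big).$$
Equations (7) and (13) give $p_U=1-\Phi\big(U_{00}/(\sigma\sqrt\Lambda)\big)+o_p(1)$. The stated power follows.

(c) Both $\Lambda$ and $(L+b)/B$ are $o(n)$, and $\Delta$ is bounded by Lemma 1. Lemma 5 therefore gives $\mathrm T_n=\Delta+o_p(1)$ and $\mathrm T_n^{\pi_1}=o_p(1)$. The overall mean of $p_T$ is at most $1/(R+1)+\mathbb P(\mathrm T_n^{\pi_1}\ge\mathrm T_n)$, which tends to zero. ∎
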